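\documentclass{llncs}

\usepackage{amssymb,amsmath}
\usepackage{hyperref}
\usepackage[appendix=append,bibliography=common]{apxproof}

\newtheoremrep{theorem}{Theorem}[section]
\newtheoremrep{lemma}[theorem]{Lemma}
\newtheoremrep{definition}[theorem]{Definition}
\newtheoremrep{proposition}[theorem]{Proposition}
\newtheoremrep{corollary}[theorem]{Corollary}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\obs}{\widetilde{y}}
\newcommand{\inn}{\mathit{in}}
\newcommand{\out}{\mathit{out}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\sy}[1]{\mathtt{#1}}

\title{Parameter Learning with Unobservable Transitions Is Hard for a
  Single Fixed Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
  Bernemann, K\"onig, Schaffeld and Weis extended the Baum-Welch
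  algorithm to Hidden Markov Models with unobservable
  $\epsilon$-transitions. Their method takes the structure of the
  model as known and never decreases the probability of the
  observation. We prove limits on stronger guarantees that hold even
  if the observation is fixed once and for all. There are a binary
  word and a rational threshold for which it is $\ER$-complete to
  decide whether a given structure has parameters that give the word a
  probability above the threshold. For another fixed word the question
  is undecidable if the length of one chain of identical cells is left
  open. With $\epsilon$-loops, the best polynomial-time approximation
  factor for the observation $01$ is exactly $4$, unless
  $\mathrm{P}=\mathrm{NP}$. Without $\epsilon$-transitions, the
  maximum can be found in polynomial time for every fixed observation.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

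When a model with hidden state is fitted to data, one expects a short
observation to pose an easy problem, since it should concern only a
small part of the model. This expectation fails if the system can move
without being noticed.

Take a corridor with $n$ positions. At position $i$ a person either
lingers, with probability $x_i$, which makes a motion sensor send the
signal $0$, or walks on unnoticed. The door at the end sends the
signal $1$.
\[
  \longrightarrow
  \overset{\overset{0}{\curvearrowright}}{v_1}
  \xrightarrow{\ \epsilon\ }
  \overset{\overset{0}{\curvearrowright}}{v_2}
  \xrightarrow{\ \epsilon\ } \cdots \xrightarrow{\ \epsilon\ }
  \overset{\overset{0}{\curvearrowright}}{v_n}
  \xrightarrow{\ 1\ }
\]
The observation $01$ has probability
$(x_1+\dots+x_n)(1-x_1)\cdots(1-x_n)$. These $n+1$ factors add up to
$n$, so the maximum is $(n/(n+1))^{n+1}$, and it is attained only if
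every $x_i$ equals $1/(n+1)$. Two symbols have thus determined $n$
parameters. How much more can a fixed observation force?

The theory of Hidden Markov Models (HMMs) with arbitrary
$\epsilon$-transitions was set up by Bernemann, K\"onig, Schaffeld and
Weis \cite{bksw}. Their learning algorithm assumes that the states and
transitions are known, and it guarantees that an update does not make
the observation less probable. One would like to improve this in two
ways: by finding better parameters whenever there are any, and by
learning the number of states as well. We show that the first task is
as hard as solving polynomial inequalities over the reals, and that a
very restricted form of the second is undecidable.

Training HMMs is known to be hard when the data are part of the input
\cite{aw,terwijn}. The same applies to nonnegative matrix
factorization, which is complete for the class $\ER$ \cite{shitov} and
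amounts to fitting hidden states to a given distribution on pairs of
symbols. Other results cover reachability in parametric Markov models
($\ER$-complete \cite{jkpw}) and identifiability of parametrized HMMs
(complete for the complementary class \cite{zj}). There the input may
prescribe constants and attach one parameter to many transitions. None
of these means is available here. The data and the threshold are
fixed, each state chooses its probabilities freely, and the input is a
labelled graph without any numbers. We are not aware of an earlier
hardness result in this setting.

The closest precursor of our undecidability result is the theorem of
Acevedo, Blekherman, Debus and Riener \cite{abdr} that polynomial
inequalities between power sums are undecidable, which builds on
Hatami and Norine \cite{hn}. We take from them the idea of using power
sums to force integer values. In their problem the polynomial is the
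input and has coefficients of both signs, whereas we must express
everything by the probability of one word.

The paper contributes the following.

\noindent$\triangleright$ For a fixed observation, models without
$\epsilon$-transitions are easy. With $\epsilon$-loops, two symbols
are already hard, and we determine the optimal approximation factor
(Sct.~\ref{sec:short}).

\noindent$\triangleright$ Every finite system of strict polynomial
inequalities between the word weights of an automaton can be turned
into a threshold for the probability of one observation
(Sct.~\ref{sec:transfer}). This is our main tool.

\noindent$\triangleright$ For one fixed observation and threshold,
parameter learning is $\ER$-complete, and exceeding the threshold can
require doubly exponentially small probabilities
(Sct.~\ref{sec:learning}).

\noindent$\triangleright$ For another fixed observation and threshold,
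it is undecidable whether some length of a corridor allows the
threshold to be exceeded (Sct.~\ref{sec:unknown}).

The last two results need no $\epsilon$-loops, so they also apply to
formalisms that forbid such loops.

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph*{Hidden Markov Models.}

We use the model of \cite{bksw}, but keep the graph apart from the
probabilities.

\begin{definition}[Structure, parameters]
  A \emph{structure} $G=(S,\Sigma,T,s_0)$ has finite sets of states
  $S$, symbols $\Sigma$ and transitions
  $T\subseteq S\times(\Sigma\cup\{\epsilon\})\times S$, and a start
  state $s_0$. Transitions labelled $\epsilon$ are \emph{silent}, the
  others \emph{observable}. From every state there must be a path that
  contains an observable transition.

  \emph{Parameters} $\delta$ assign to each state a probability
  distribution on its outgoing transitions, so that every state has
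  such a path of positive probability.
\end{definition}

An \emph{$\epsilon$-loop} is a cycle of silent transitions. A
structure without $\epsilon$-loops is called \emph{loop-free}. It may
have other cycles, and the last condition on $\delta$ holds for it
automatically.

For $\obs\in\Sigma^+$, let $P_s(\obs)$ be the total probability of the
paths from $s$ that spell $\obs$ and end with an observable
transition. Let $P_s(\epsilon)=1$. These values are the unique
solution of the equations \cite{bksw}
\begin{equation}
  \label{eq:fix}
  P_s(a\obs)=\sum_{s'}\delta(s)(a,s')\,P_{s'}(\obs)
  +\sum_{s'}\delta(s)(\epsilon,s')\,P_{s'}(a\obs).
\end{equation}
We study the maximum likelihood
$\ML(G,\obs)=\sup_\delta P_{s_0}(\obs)$.

The Baum-Welch update of \cite{bksw} makes the probabilities at each
state proportional to the expected numbers of traversals given
$\obs$. States that are not left on any path explaining $\obs$ keep
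their parameters.

\paragraph*{Complexity.}

The class $\ER$ consists of the problems that reduce in polynomial
time to the existential theory of the reals. It lies between NP and
PSPACE. An approximation of $\ML$ within a factor $c$ is a number $v$
with $v\le\ML\le cv$. We use three known facts.

\begin{description}
\item[(F1)] Deciding whether a digraph has two vertex-disjoint paths
  with prescribed endpoints is NP-complete. For acyclic digraphs it is
  in P \cite{fhw}.
\item[(F2)] Deciding whether a system of strict polynomial
  inequalities with integer coefficients has a real solution is
  $\ER$-complete \cite{matousek,ss}.
\item[(F3)] There is an integer polynomial $p(x_0,\dots,x_r)$ for
  which it is undecidable, given $m\in\mathbb{N}_0$, whether
  $p(m,m_1,\dots,m_r)=0$ for some $m_1,\dots,m_r\in\mathbb{N}_0$
  \cite{matiyasevich}.
\end{description}

\section{Short Observations with and without $\epsilon$-Transitions}
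\label{sec:short}

We first confirm that a fixed observation is easy if all transitions
are observable. The argument is the usual one for bounding the support
of a maximum likelihood mixture \cite{lindsay}.

\begin{propositionrep}[No $\epsilon$-transitions]
  \label{prop:free}
  Fix $\Sigma$ and $\obs$. On structures without
  $\epsilon$-transitions, $\ML(G,\obs)$ takes only finitely many
  values, and the value for a given $G$ can be identified in
  polynomial time.
\end{propositionrep}

\begin{proof}
  Let $\obs=a_1\dots a_k$, fix $\delta$, and put
  $h_j(s)=P_s(a_j\dots a_k)$, with $h_{k+1}=1$. The vector
  $(h_j(s))_{j\le k}$ is the $\delta$-average, over the transitions
  $(s,a,s')$, of the vectors $([a=a_j]\cdot h_{j+1}(s'))_{j\le k}$,
  where $[\cdot]$ is the indicator. By Carath\'eodory's theorem it is
  a convex combination of at most $k+1$ of them. Use these
  combinations as new parameters at all states. By downward induction
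  on $j$, no $h_j$ changes.

  The paths of length $k$ from $s_0$ with positive probability now use
  at most $b=\sum_{j=1}^k(k+1)^j$ transitions. For $T'\subseteq T$,
  let $V(T')$ be the largest total weight of the paths from $s_0$ in
  $T'$ that spell $\obs$, over nonnegative weights with sum at most
  $1$ at each state. Missing mass can be added anywhere, so
  $V(T')\le\ML(G,\obs)$. Hence $\ML(G,\obs)=\max_{|T'|\le b}V(T')$.
  There are polynomially many such $T'$. They have finitely many
  isomorphism types, whose values can be listed in order in a fixed
  table. \qed
\end{proof}

The corridor of the introduction shows that this finiteness fails with
$\epsilon$-transitions. Its values increase from $1/4$ towards $1/e$,
so both ends of the following interval are sharp. The constant $1/e$
comes from integrating a maximal inequality, as in \cite{hk}.

\begin{theoremrep}[Two symbols]
  \label{thm:two}
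  For every structure $G$ over $\{0,1\}$,
  \[ \ML(G,01)\in\{0\}\cup[1/4,1/e]\cup\{1\}. \]
  In polynomial time this value can be approximated within a factor
  $4$, and within $4/e$ if $G$ is loop-free. In general it is NP-hard
  to distinguish $\ML(G,01)=1$ from $\ML(G,01)\le1/4$, and hence to
  achieve any factor below $4$.
\end{theoremrep}

\begin{proof}
  A \emph{route} consists of a simple silent path $\pi_1$ from $s_0$
  to a state $u$, a transition $(u,0,v)$, a simple silent path $\pi_2$
  from $v$ to a state $u'$, and a $1$-transition leaving $u'$. The
  paths may have length zero. The route is \emph{disjoint} if $\pi_1$
  and $\pi_2$ share no state. If there is no route, then $\ML=0$. If
  there is a disjoint route, following it with probability $1$ gives
  $\ML=1$. Here and below, states outside the route get uniform
  distributions.

  \smallskip\noindent\emph{Any route gives $\ML\ge1/4$.} Suppose the
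  paths meet, and let $z$ be the last state of $\pi_1$ that lies on
  $\pi_2$. Let $C$ be the strongly connected component of $z$ in
  $\pi_1\cup\pi_2$. Each $\pi_j$ meets $C$ in one segment. Let $c_j$
  be the last state of this segment and $\mathsf{t}_j$ the next
  transition of the route. The states of $\pi_1$ after $C$ are not on
  $\pi_2$, by the choice of $z$. The states of $\pi_2$ after $C$ are
  not on $\pi_1$, for otherwise they would reach $z$ and lie in $C$.

  Let the states after $C$ follow the route, and let the states before
  $C$ follow shortest paths to $C$ in $\pi_1\cup\pi_2$. If $|C|=1$,
  give $\mathsf{t}_1$ and $\mathsf{t}_2$ probability $1/2$ each.
  Otherwise take an irreducible silent Markov chain on $C$ with
  stationary distribution $\nu$. At $c_j$, leave it by $\mathsf{t}_j$
  with probability $\rho/\nu(c_j)$, for a small $\rho>0$. An excursion
  of the chain from $c_1$ visits $c_j$ on average $\nu(c_j)/\nu(c_1)$
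  times, so it is ended by $\mathsf{t}_j$ with probability
  $\rho/\nu(c_1)+O(\rho^2)$. As $\rho\to0$, both exit probabilities
  therefore tend to $1/2$ from every state of $C$, and
  $P_{s_0}(01)\to1/4$.

  \smallskip\noindent\emph{Without a disjoint route, $\ML\le1/e$.} Fix
  $\delta$ and let $h(s)=P_s(1)$. If $h(v)>0$, then some silent path
  within $\{s\mid h(s)\ge h(v)\}$ leads from $v$ to a $1$-transition.
  To see this, suppose not, and among the states reachable by such
  paths consider those of maximal $h$. By~(\ref{eq:fix}), all their
  transitions of positive probability are silent and lead to states of
  the same kind. This contradicts the condition on $\delta$.

  Let $H$ be the maximum of $h$ over the states that a run from $s_0$
  visits before its first observable transition. If that transition is
  $(u,0,v)$, then $H\ge h(v)$, since otherwise we would get a disjoint
  route. Let $A_j$ be the event that the first symbol is $j$, and let
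  $h_0=h(s_0)=\Pr(A_1)$. Let $0<t\le 1$. The Markov property at the
  first state with $h\ge t$ gives
  $\Pr(A_1\wedge H\ge t)\ge t\Pr(H\ge t)$. Hence
  \begin{equation}
    \label{eq:max}
    \Pr(A_0\wedge H\ge t)\le(1-t)\Pr(H\ge t)\le(1-t)\,h_0/t .
  \end{equation}
  The left side is also at most $1-h_0$. With $0\ln0=0$ we obtain
  \begin{align*}
    P_{s_0}(01)&\le\int_0^1\Pr(A_0\wedge H\ge t)\,dt\\
    &\le h_0(1-h_0)+h_0\int_{h_0}^1\frac{1-t}{t}\,dt
    =-h_0\ln h_0\le 1/e .
  \end{align*}

  \noindent\emph{Algorithms.} Output $1/4$ if a route exists and $0$
  otherwise. For loop-free $G$, first use (F1) to look for a disjoint
  route, trying all pairs of observable transitions, and output $1$ if
  there is one.

  \smallskip\noindent\emph{Hardness.} Take a digraph in which disjoint
  paths from $s_0$ to $u$ and from $v$ to $u'$ are sought. Make its
  arcs silent and add $(u,0,v)$ and $(u',1,s_0)$. Also add a state
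  $\bot$ and a $0$-transition from every state, including $\bot$, to
  $\bot$. If the paths exist, then $\ML=1$. Otherwise there is no
  disjoint route. Then $P_{s_0}(01)=0$ if $h(v)=0$, and for
  $t=h(v)>0$ the first inequality of~(\ref{eq:max}) gives
  $P_{s_0}(01)\le t\Pr(A_0\wedge H\ge t)\le t(1-t)\le1/4$. \qed
\end{proof}

\section{Turning Inequalities into an Observation}
\label{sec:transfer}

A likelihood is a sum of products of probabilities, so it offers no
direct way to subtract or to compare. We now show that one can
nevertheless impose arbitrary strict polynomial inequalities, on
weights that need not be probabilities.

\begin{definition}[Module, test]
  A \emph{module} $M$ over a finite alphabet $\Gamma$ is a finite
  graph with transitions labelled by $\Gamma\cup\{\epsilon\}$, without
  $\epsilon$-loops, and with two states $\inn\ne\out$. The state
  $\out$ is reachable from all states and has no outgoing transition.

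  A \emph{weighting} assigns nonnegative reals to the transitions.
  Weights are multiplied along paths, and $W(u)$ is the total weight
  of the paths from $\inn$ to $\out$ that spell $u\in\Gamma^*$. The
  weighting is \emph{normalized} if $W(\epsilon)=1$. It is
  \emph{stochastic} if the outgoing weights add up to $1$ at every
  state but $\out$. In that case we write $Q$ for $W$.

  A \emph{test} is a finite system of inequalities $\Psi_j>0$, where
  the $\Psi_j$ are rational polynomials in indeterminates $X_u$,
  $u\in\Gamma^+$. A weighting \emph{passes} it if it is normalized and
  the values $X_u=W(u)$ satisfy the system. A module passes if one of
  its weightings does.
\end{definition}

The first step replaces a test by an expected payment for $d$
independent runs of the module. If symbols are emitted rarely, paying
$1$ for every tuple of short words yields $1$ up to a loss of high
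order. Withholding the payment for a tuple then subtracts a monomial,
and raising it adds one.

\begin{lemmarep}[Prices]
  \label{lem:prices}
  For every test over $\Gamma$ there are an alphabet
  $\Gamma'\supseteq\Gamma$, a number $d$, a finite nonempty set
  $\mathcal{U}$ of $d$-tuples of words over $\Gamma'$ and prices
  $c\colon\mathcal{U}\to\{1,4\}$ with the following property. Let $M$
  be a module over $\Gamma$, and let $M'$ be $M$ with additional
  transitions $(\inn,a,\out)$ for $a\in\Gamma'\setminus\Gamma$. Then
  $M$ passes the test if and only if some stochastic weighting of $M'$
  satisfies
  \[ R:=\sum_{\uu=(u_1,\dots,u_d)\in\mathcal{U}}
    c(\uu)\,Q(u_1)\cdots Q(u_d)>1 . \]
  Every such weighting yields a passing weighting of $M$ in which the
  weights of all self-loops are multiplied by the same positive
  factor.
\end{lemmarep}

\begin{proof}
  \emph{One inequality.} Let $\Gamma'$ consist of $\Gamma$, a new
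  symbol $\sy{g}_j$ for each $\Psi_j$, and a new symbol $\sy{o}$. Let
  $\Psi$ be a positive multiple of
  $1-\sum_j(X_{\sy{g}_j}\Psi_j-1)^2$ with integer coefficients. In
  $M'$, the value $W(\sy{g}_j)$ is the weight of a single new
  transition, which does not affect $W$ on $\Gamma^*$. If $\Psi>0$,
  then $W(\sy{g}_j)\Psi_j>0$ and so $\Psi_j>0$ for all $j$.
  Conversely, if all $\Psi_j>0$, we can choose
  $W(\sy{g}_j)=1/\Psi_j$. So $M$ passes if and only if $M'$ has a
  normalized weighting with $\Psi(W)>0$. Neither $X_\epsilon$ nor
  $X_{\sy{o}}$ occurs in $\Psi$.

  \smallskip\noindent\emph{Choice of the prices.} The \emph{length} of
  a monomial $X_{u_1}\cdots X_{u_k}$ is $\ell=\sum_i|u_i|$. Let $B$
  exceed the lengths of all monomials of $\Psi$. Choose $d>B$ with
  $d\ge|\gamma|+2$ for all coefficients $\gamma$ of $\Psi$. Put
  \[ \Phi(X)=X_{\sy{o}}^B\,X_\epsilon^{d-B}\,\Psi(\widehat X),
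    \qquad\text{where }
    \widehat X_u=X_u\,X_\epsilon^{|u|-1}/X_{\sy{o}}^{|u|}. \]
  This multiplies the monomial above by
  $X_{\sy{o}}^{B-\ell}X_\epsilon^{d-B+\ell-k}$. Since $k\le\ell<B<d$,
  $\Phi$ is a polynomial with the same coefficients as $\Psi$. Each of
  its monomials has degree $d$ and length $B$ and is divisible by
  $X_{\sy{o}}X_\epsilon$.

  Let $U$ be the set of words over $\Gamma'$ of length at most $B$.
  Start with all tuples in $U^d$, each at price $1$. A monomial of
  $\Phi$ has at least two different factors, so it equals
  $X_{u_1}\cdots X_{u_d}$ for at least $d$ of these tuples. Write its
  coefficient as $\gamma=3\gamma_1-\gamma_2$ with
  $\gamma_1,\gamma_2\in\mathbb{N}_0$ and
  $\gamma_1+\gamma_2\le|\gamma|+2\le d$. Raise the price of $\gamma_1$
  of its tuples to $4$ and delete $\gamma_2$ others. Doing so for all
  monomials defines $\mathcal{U}$ and $c$, and gives the identity
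  \begin{equation}
    \label{eq:R}
    R=\Big(\sum_{u\in U}Q(u)\Big)^d+\Phi(Q).
  \end{equation}
  The tuple $(\epsilon,\dots,\epsilon)$ is never deleted.

  \smallskip\noindent\emph{If $R>1$, then $M$ passes.} Since
  $\sum_uQ(u)\le1$, we have $\Phi(Q)>0$. Thus $Q(\epsilon)>0$,
  $Q(\sy{o})>0$ and $\Psi(\widehat Q)>0$. Multiply the weight of each
  observable transition by $Q(\epsilon)/Q(\sy{o})$, and in addition
  divide the weight of each transition into $\out$ by $Q(\epsilon)$.
  The result is normalized and has $W(u)=\widehat Q_u$, so
  $\Psi(W)>0$. Self-loops are observable and do not enter $\out$, which
  proves the last claim of the lemma.

  \smallskip\noindent\emph{If $M$ passes, then $R>1$ is possible.}
  Take a normalized weighting of $M'$ with $\Psi(W)>0$. Each $W(u)$ is
  a polynomial in the weights. After a small perturbation, and
  rescaling the transitions into $\out$, we may therefore assume that
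  all weights are positive. We may also set $W(\sy{o})=1$, so that
  $\Phi(W)=\Psi(W)$.

  Let $\omega_\mu$ be the weighting obtained by multiplying all
  observable weights by $\mu>0$. As $\mu\to0$, its weight matrix tends
  to a nilpotent one. For small $\mu$, the total weight $Z_s$ of all
  paths from $s$ to $\out$ is thus finite and positive. We apply
  weight pushing \cite{mohri}: the weights
  $\omega_\mu(s,a,s')\,Z_{s'}/Z_s$ are stochastic, and they give
  \[ Q(u)=\mu^{|u|}\,W(u)/Z,\qquad
    Z=Z_{\inn}=\sum_u\mu^{|u|}\,W(u). \]
  Here $Z$ is a convergent power series in $\mu$ with constant term
  $1$. Hence $\sum_{u\in U}Q(u)=1-O(\mu^{B+1})$ and
  $\Phi(Q)=\mu^BZ^{-d}\Psi(W)$. By~(\ref{eq:R}),
  \[ R=1+\mu^B\Psi(W)+O(\mu^{B+1}), \]
  which exceeds $1$ for small $\mu$. \qed
\end{proof}

The second step realizes the prices. The module competes with a
default branch that can produce every tuple of $\mathcal{U}$, but
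loses a factor $4$ on the expensive ones. Using the module is then
worthwhile exactly if $R>1$.

\begin{theoremrep}[From tests to observations]
  \label{thm:transfer}
  For every test over $\Gamma$ there are a word $\obs\in\{0,1\}^*$ and
  a rational $\tau>0$ as follows. From a module $M$ over $\Gamma$ one
  can compute in polynomial time a loop-free structure $G_M$ over
  $\{0,1\}$, of size $O(|M|)$, such that
  \[ \ML(G_M,\obs)>\tau\iff M\text{ passes the test.} \]
  One can also compute a rational fixpoint of the Baum-Welch update on
  $G_M$ with $P_{s_0}(\obs)=\tau$.
\end{theoremrep}

\begin{proof}
  Apply Lemma~\ref{lem:prices} and let $N=|\mathcal{U}|$. We first
  work over $\Gamma'$ with two new symbols $\#$ and $\$$. For
  $\uu\in\mathcal{U}$ put
  \[ \bar\uu=u_1\#u_2\#\cdots\#u_d,\qquad
    y_\uu=\#^d\,\$\,\bar\uu\,\#\,\$ . \]
  Let $\obs$ be the concatenation of all $y_\uu$ in some order, and
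  let
  \[ \eta=\max_{0\le x\le1}x^d(1-x)=\frac{d^d}{(d+1)^{d+1}},\qquad
    \tau=\prod_{\uu\in\mathcal{U}}\frac{\eta}{N\,c(\uu)} . \]
  The start state $s_0$ of $G_M$ has two silent transitions, one into
  each of the following branches. All paths mentioned use fresh
  states.
  \begin{itemize}
  \item \emph{Module branch.} A path spelling $\#^d\$$ leads to a
    state $s_1$. We add $M'$ and the transitions
    $(s_1,\epsilon,\inn)$, $(\out,\#,s_1)$ and $(s_1,\$,s_0)$.
  \item \emph{Default branch.} It begins in a state $s_2$ with
    transitions $(s_2,\#,s_2)$ and $(s_2,\$,s_3)$. For each
    $\uu\in\mathcal{U}$, a silent transition followed by a path
    spelling $\bar\uu$ leads from $s_3$ to a state $s_\uu$. If
    $c(\uu)=1$, a path spelling $\#\$$ leads from $s_\uu$ to $s_0$. If
    $c(\uu)=4$, we add $(s_\uu,\#,s_\uu)$ and $(s_\uu,\$,s_0)$
    instead.
  \end{itemize}
  This structure is loop-free. A run from $s_0$ returns to $s_0$
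  exactly when it emits its second $\$$. Therefore
  $P_{s_0}(\obs)=\prod_\uu P_{s_0}(y_\uu)$.

  Fix parameters. They induce a stochastic weighting of $M'$. Let
  $\rho$ be the probability of entering the module branch, and
  $\lambda_\uu$ the product of $1-\rho$ and the probability of
  choosing $\uu$ at $s_3$. Then $\rho+\sum_\uu\lambda_\uu=1$. Let
  $x$, $x'$ and $x_\uu$ be the probabilities of
  $(s_1,\epsilon,\inn)$, $(s_2,\#,s_2)$ and $(s_\uu,\#,s_\uu)$.

  The module branch contributes $\rho\,x^d(1-x)\prod_jQ(u_j)$ to
  $P_{s_0}(y_\uu)$. The default branch can produce $y_\uu$ only via
  $s_\uu$, as one sees by counting the symbols $\#$ between the two
  symbols $\$$. It contributes $\lambda_\uu\,(x')^d(1-x')$, with an
  additional factor $x_\uu(1-x_\uu)\le1/4$ if $c(\uu)=4$. Hence
  \begin{equation}
    \label{eq:block}
    c(\uu)\,P_{s_0}(y_\uu)\le
    \eta\Big(\rho\,c(\uu)\prod_jQ(u_j)+\lambda_\uu\Big),
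  \end{equation}
  with equality for all $\uu$ if $x=x'=d/(d+1)$ and all $x_\uu=1/2$.
  The $N$ brackets on the right add up to $1+\rho(R-1)$. The
  inequality of arithmetic and geometric means now gives
  \begin{equation}
    \label{eq:amgm}
    P_{s_0}(\obs)\le\tau\,\big(1+\rho(R-1)\big)^N .
  \end{equation}
  So $P_{s_0}(\obs)>\tau$ implies $R>1$, and then $M$ passes.

  Conversely, if $M$ passes, choose a stochastic weighting with $R>1$,
  choose $x,x',x_\uu$ as above, and put
  \[ \lambda_\uu=\frac{1+\rho(R-1)}{N}-\rho\,c(\uu)\prod_jQ(u_j). \]
  These numbers add up to $1-\rho$ and are positive for small
  $\rho>0$. All brackets in~(\ref{eq:block}) are now equal. So
  (\ref{eq:amgm}) holds with equality, and $P_{s_0}(\obs)>\tau$.

  The same choice with $\rho=0$ and uniform weights on $M'$ gives
  $P_{s_0}(\obs)=\tau$. In this case $\obs$ has only one path of
  positive probability. It enters the default branch $N$ times, takes
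  the two transitions of $s_2$ exactly $dN$ and $N$ times, and takes
  each transition of $s_3$ and of each $s_\uu$ once. These counts are
  proportional to the parameters, so we have a fixpoint.

  Finally, choose distinct binary code words of equal length for all
  symbols. Encode $\obs$, and replace each observable transition by a
  fresh path spelling its code word. The new states have one outgoing
  transition each. So the parameters, the probability of the
  observation and the traversal counts carry over unchanged. \qed
\end{proof}

\section{Hardness of Parameter Learning}
\label{sec:learning}

A test sees only a bounded number of word weights, while we want to
check an unbounded number of constraints. Corridors bridge this gap.

\subsection{Summing over a Corridor}

A \emph{corridor module} is a module whose silent transitions form
exactly one path $\inn=v_1\to v_2\to\dots\to v_n\to\out$. It may have
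further states. In a normalized weighting we can and will assume that
all silent weights are $1$. Indeed, let $\pi(v_i)>0$ be the weight of
the silent path from $\inn$ to $v_i$, and let $\pi=1$ on all other
states. Multiplying the weight of each $(s,a,s')$ by $\pi(s)/\pi(s')$
achieves this, and it changes neither $W$ nor the weight of any
self-loop.

Consider the paths from $v_i$ that spell a word $u\ne\epsilon$ and
begin and end with an observable transition. We call $u$ \emph{local}
if, for every $i$, all these paths end in $v_i$ and contain no silent
transition. Their total weight is then denoted by $x_i(u)$.

\begin{lemmarep}[Sums of local terms]
  \label{lem:sums}
  Let $L\subseteq\Gamma^+$ be finite, and let $g$ be a rational
  polynomial without constant term whose variables are indexed by $L$.
  There is a rational polynomial in the $X_u$, depending only on $L$
  and $g$, whose value at $W$ is
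  \[ \sum_{i=1}^n g\big((x_i(u))_{u\in L}\big) \]
  for every normalized weighting of a corridor module in which all
  words of $L$ are local.
\end{lemmarep}

\begin{proof}
  Between two local words a path can only move forward along the
  corridor. So for $u_1,\dots,u_k\in L$,
  \[ W(u_1\cdots u_k)=\sum_{i_1\le\dots\le i_k}
    x_{i_1}(u_1)\cdots x_{i_k}(u_k). \]
  Take indeterminates $\lambda_u$ and put
  $z_i=\sum_{u\in L}\lambda_ux_i(u)$. Then
  \[ h_k:=\sum_{i_1\le\dots\le i_k}z_{i_1}\cdots z_{i_k}
    =\sum_{u_1,\dots,u_k\in L}\lambda_{u_1}\cdots\lambda_{u_k}\,
    W(u_1\cdots u_k). \]
  Let $p_k=\sum_iz_i^k$ and $h_0=1$. Newton's identities
  $k\,h_k=\sum_{j=1}^kp_jh_{k-j}$ express $p_k$ as a polynomial in
  $h_1,\dots,h_k$ that does not depend on $n$. For exponents $k_u$
  with sum $k\ge1$, the coefficient of $\prod_u\lambda_u^{k_u}$ in
  $p_k$ is a multinomial coefficient times
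  $\sum_i\prod_ux_i(u)^{k_u}$. This proves the claim for monomials,
  and it follows for $g$ by linearity. \qed
\end{proof}

Such sums do not notice a position at which all weights are zero. The
parameters could therefore avoid an inconvenient constraint by
switching it off. To prevent this, we link each position to the next.

For $2\le m\le n$, we say that the first $m$ positions are
\emph{guarded} if the symbols $\sy{a},\sy{a}',\sy{b}_0,\sy{b}_1$ label
exactly the following transitions:
\[ (v_i,\sy{a}',v_i)\ \text{for } i\in\{1,m\},\qquad
  (v_i,\sy{a},v_i)\ \text{for } 1<i<m, \]
\[ (v_{i+1},\sy{b}_{i\bmod2},v_i)\ \text{for } 1\le i<m . \]
The words $\sy{a}$ and $\sy{a}'$ are local, and we put
$\alpha_i=x_i(\sy{a})+x_i(\sy{a}')$. We will use that for real $z$,
\begin{equation}
  \label{eq:round}
  z^2(1-z)^2<1/100\quad\Longrightarrow\quad
  |z|<1/8\ \text{ or }\ |z-1|<1/8 .
\end{equation}

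\begin{lemmarep}[Guard test]
  \label{lem:guard}
  There is a test, independent of $m$ and $n$, with the following
  properties on corridor modules whose first $m$ positions are
  guarded. A weighting passes if all silent and all guard transitions
  have weight $1$. Every passing weighting satisfies
  $|\alpha_i-1|<1/8$ for all $i\le m$.
\end{lemmarep}

\begin{proof}
  Associate with a guard transition from $v_j$ to $v_i$, where
  $i\le j$, the interval $[i,j]$. After silent steps it can be
  followed by a guard transition with interval $[i',j']$ exactly if
  $i\le j'$. At least one of $i\le j'$ and $i'\le j$ always holds, and
  both hold exactly if the intervals meet. So for guard symbols
  $c,c'$,
  \[ K(c,c'):=W(cc')+W(c'c)-W(c)W(c') \]
  is the sum of the products of weights over all pairs of a
  $c$-transition and a $c'$-transition whose intervals meet.

  Let $\beta_i$ be the weight of the guard transition from $v_{i+1}$
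  to $v_i$. Distinct guard transitions with the same label have
  disjoint intervals. Hence
  \begin{align*}
    E&:=\sum_{i<m}\big((\alpha_i-\beta_i)^2
       +(\alpha_{i+1}-\beta_i)^2\big)\\
     &=2K(\sy{a},\sy{a})+K(\sy{a}',\sy{a}')
       +2\sum_{j=0}^1\big(K(\sy{b}_j,\sy{b}_j)
       -K(\sy{a},\sy{b}_j)-K(\sy{a}',\sy{b}_j)\big).
  \end{align*}
  Together with Lemma~\ref{lem:sums}, this shows that
  \[ \sum_i\alpha_i^2(1-\alpha_i)^2<\frac1{100},\qquad
    E<\frac14,\qquad K(\sy{a}',\sy{a}')>1 \]
  is a test. For unit weights the left sides are $0$, $0$ and $2$.

  In a passing weighting, each $\alpha_i$ is within $1/8$ of $0$ or
  $1$ by~(\ref{eq:round}). For $i<m$ we have
  $|\alpha_i-\alpha_{i+1}|\le\sqrt{2E}<3/4$, so
  $\alpha_1,\dots,\alpha_m$ are all close to the same one of these two
  values. Since $\alpha_1^2+\alpha_m^2=K(\sy{a}',\sy{a}')>1$, this
  value is $1$. \qed
\end{proof}

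\subsection{Encoding Polynomial Inequalities}

Each position of the corridor will check one small constraint. Let $F$
consist of the eight polynomials
\[ \pm(z_1-1),\quad\pm(z_1-z_2),\quad\pm(z_1-z_2-z_3),\quad
  \pm(z_1-z_2z_3), \]
all regarded as functions of three arguments. A \emph{sparse system}
is a list of $n\ge2$ constraints $f_i(\xi_{i1},\xi_{i2},\xi_{i3})>0$
with $f_i\in F$. The $\xi_{ij}$ are variables ranging over the
nonnegative reals, and each variable fills at most three argument
positions.

\begin{lemmarep}
  \label{lem:sparse}
  Solvability of sparse systems is $\ER$-hard.
\end{lemmarep}

\begin{proof}
  Take a system as in (F2), and compute its polynomials by a circuit
  of polynomial size with gates $+$, $-$, $\times$ and the constant
  $1$. Represent each value as a difference of two positive values. An
  input $x$ becomes $x^+-x^-$, the constant becomes $(1+1)-1$, a
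  product is $(a-b)(c-d)=(ac+bd)-(ad+bc)$, and sums and differences
  are treated likewise. We obtain a circuit without subtraction and a
  list of conditions $g>g'$ between its gates. Insert copy gates so
  that each input is used at most once and each other gate at most
  twice, counting uses in conditions.

  Give each gate $g$ two variables $\underline g$ and $\overline g$,
  which coincide if $g$ is an input. If $g=e(g_1,g_2)$, where $e$ is a
  sum, a product, a copy or the constant $1$, require
  \[ \underline g<e(\underline g_1,\underline g_2),\qquad
    \overline g>e(\overline g_1,\overline g_2). \]
  For each condition $g>g'$ require $\underline g>\overline{g'}$. Fill
  unused argument positions with fresh variables. This system is
  sparse.

  In a nonnegative solution, monotonicity gives
  $\underline g\le g\le\overline g$ for the true values of the gates,
  so all conditions hold. Conversely, take a solution of the original
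  system and represent it by positive inputs. Define $\underline g$
  and $\overline g$ successively as $1-\zeta$ and $1+\zeta$ times the
  right-hand sides above, which are positive. As $\zeta\to0$, both
  tend to the true value of $g$. So all constraints hold for small
  $\zeta>0$. \qed
\end{proof}

\begin{theoremrep}[Learning from a fixed observation]
  \label{thm:main}
  There are a word $\obs\in\{0,1\}^*$ and a rational $\tau$ such that
  it is $\ER$-complete to decide, given a structure $G$ over
  $\{0,1\}$, whether $\ML(G,\obs)>\tau$. This remains true if $G$ is
  loop-free and is given together with a Baum-Welch fixpoint that
  attains $\tau$.
\end{theoremrep}

\begin{proof}
  \emph{Membership.} If $P_{s_0}(\obs)>\tau$, then finitely many paths
  already contribute more than $\tau$, and they still do after a small
  change of $\delta$. So it suffices to ask for strictly positive
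  parameters, together with a solution of~(\ref{eq:fix}) for the
  suffixes of $\obs$ in which $P_{s_0}(\obs)>\tau$. This is an
  existential sentence of polynomial size.

  \smallskip\noindent\emph{The module.} Given a sparse system with $n$
  constraints, take a corridor with $n$ positions, all guarded. We use
  the elements of $F$ as symbols, as well as $\sy{t}$, $\sy{e}_{jk}$
  and $\sy{r}_k$ for $j,k\in\{1,2,3\}$. This alphabet does not depend
  on the system. Give $v_i$ a self-loop labelled $f_i$. For each
  variable $\xi$, add a state $s_\xi$ with a self-loop labelled
  $\sy{t}$. We take the weight of this loop as the value of $\xi$. If
  the $k$-th occurrence of $\xi$ is argument $j$ of constraint $i$,
  add
  \[ (v_i,\sy{e}_{jk},s_\xi)\quad\text{and}\quad
    (s_\xi,\sy{r}_k,v_i). \]

  \noindent\emph{The test.} The state $s_\xi$ has at most one
  $\sy{r}_k$-transition and no silent one. So the words
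  $\sy{e}_{jk}\sy{r}_k$ and $\sy{e}_{jk}\sy{t}\sy{r}_k$ are local, as
  are the symbols $f\in F$. Put
  \[ \rho_{ij}=\sum_kx_i(\sy{e}_{jk}\sy{r}_k),\qquad
    \sigma_{ij}=\sum_kx_i(\sy{e}_{jk}\sy{t}\sy{r}_k). \]
  Each sum comes from a single path, and the two paths differ by the
  self-loop of $\xi_{ij}$. Thus $\sigma_{ij}=\rho_{ij}\xi_{ij}$.

  Each $f\in F$ has degree at most one in each argument, so
  \[ \widetilde f(\rho,\sigma)=\rho_1\rho_2\rho_3\,
    f(\sigma_1/\rho_1,\sigma_2/\rho_2,\sigma_3/\rho_3) \]
  is a polynomial. Define
  \begin{equation}
    \label{eq:phi}
    \varphi_i:=\sum_{f\in F}x_i(f)\,\widetilde f(\rho_i,\sigma_i)
    =x_i(f_i)\,\rho_{i1}\rho_{i2}\rho_{i3}\,
    f_i(\xi_{i1},\xi_{i2},\xi_{i3}).
  \end{equation}
  The equality is a polynomial identity, so it also holds if some
  $\rho_{ij}$ is zero. The first expression shows that
  $(\alpha_i-\varphi_i)^2$ is a fixed polynomial, without constant
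  term, in the weights of local words at $v_i$. By
  Lemma~\ref{lem:sums}, we can add the inequality
  \[ \sum_i(\alpha_i-\varphi_i)^2<1/4 \]
  to the guard test. The resulting test does not depend on the system.

  \smallskip\noindent\emph{Correctness.} In a passing weighting,
  Lemma~\ref{lem:guard} gives $\varphi_i>7/8-1/2>0$ for all $i$. As
  weights are nonnegative, (\ref{eq:phi}) shows that every constraint
  holds. Conversely, given a solution, put its values on the
  $\sy{t}$-loops. Give the $f_i$-loop of $v_i$ the weight
  $1/f_i(\xi_{i1},\xi_{i2},\xi_{i3})$, and all other transitions the
  weight $1$. Then $\alpha_i=\varphi_i=1$ for all $i$, and the
  weighting passes. Lemma~\ref{lem:sparse} and
  Theorem~\ref{thm:transfer} complete the proof. \qed
\end{proof}

So unless $\mathrm{P}=\ER$, no polynomial-time method can tell whether
a Baum-Welch fixpoint is a global optimum. The construction also gives
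a limit that needs no complexity assumption: writing down better
parameters as fractions can take exponentially many digits.

\begin{corollaryrep}[Precision]
  \label{cor:precision}
  For $\obs$ and $\tau$ as in Theorem~\ref{thm:main} and every
  $n\ge1$, there is a loop-free structure $G$ of size $O(n)$ with
  $\ML(G,\obs)>\tau$ such that all parameters with
  $P_{s_0}(\obs)>\tau$ contain a probability strictly between $0$ and
  $2^{1-2^n}$.
\end{corollaryrep}

\begin{proof}
  Apply the reduction to the solvable sparse system
  \[ 1>\zeta_1,\quad\zeta_1>\zeta_2+\zeta_2,\quad\zeta_2>\xi_0,\quad
    \xi_i\xi_i>\xi_{i+1}\ \ (0\le i<n),\quad\xi_n>\zeta_3 . \]
  Every solution has $0<\xi_0<1/2$ and $0<\xi_n<\xi_0^{2^n}$, and so
  $0<\xi_n/\xi_0<2^{1-2^n}$. By~(\ref{eq:amgm}), parameters that
  exceed $\tau$ have $R>1$. By the last claim of
  Lemma~\ref{lem:prices}, the probabilities of their encoded
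  $\sy{t}$-loops are proportional to a solution. The one for $\xi_0$
  is at most $1$, so the one for $\xi_n$ lies in the stated range.
  \qed
\end{proof}

\section{Learning the Number of States}
\label{sec:unknown}

Now suppose that the whole structure is known except for the length of
one corridor. Fix a finite set $D\subseteq\{0,1\}^+$ of signals. Let
$G$ be a structure with one marked silent transition. We obtain $G[n]$
by replacing this transition by a silent path through $n$ new states,
and attaching to each of them, for each signal in $D$, a fresh cycle
that spells the signal.

\begin{theoremrep}[Unknown corridor length]
  \label{thm:undecidable}
  There are fixed $D$, $\obs\in\{0,1\}^*$ and $\tau\in\mathbb{Q}$ for
  which the following is undecidable: given a loop-free structure $G$
  over $\{0,1\}$ with a marked silent transition, is there an $n\ge0$
  with $\ML(G[n],\obs)>\tau$?
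\end{theoremrep}

\begin{proof}
  Let $p(x_0,\dots,x_r)$ be as in (F3). We may restrict to inputs
  $m\ge2$. Choose an integer polynomial $\Lambda>0$ with
  \[ |p(x)-p(x')|\le\Lambda(x)\,\|x-x'\|_\infty
    \quad\text{whenever }\|x-x'\|_\infty\le1 . \]
  A large multiple of $(1+\sum_jx_j^2)^{\deg p}$ will do.

  Let $M_{m,n}$ be a corridor module with $m+n$ positions. The first
  $m$ are guarded, and each of the others has self-loops labelled
  $\sy{c}_1,\dots,\sy{c}_r$. Put $z_{i0}=\alpha_i$ and
  $z_{ij}=x_i(\sy{c}_j)$ for $1\le j\le r$. With $q(z)=3z^2-2z^3$, let
  \[ \Delta=\sum_{i,j}z_{ij}^2(1-z_{ij})^2,\qquad
    C_j=\sum_iq(z_{ij}),\qquad C=(C_0,\dots,C_r). \]
  By Lemma~\ref{lem:sums}, we obtain a test independent of $m$ and $n$
  by adding
  \[ \Delta<1/100,\qquad 8\Delta\,\Lambda(C)<1,\qquad p(C)^2<1/4 \]
  to the guard test. We claim that $M_{m,n}$ passes for some $n$ if
  and only if $p(m,m_1,\dots,m_r)=0$ has a solution in $\mathbb{N}_0$.

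  Given a solution, take $n=\max_jm_j$. Give $m_j$ of the
  $\sy{c}_j$-loops the weight $1$ and the others the weight $0$, and
  give all remaining transitions the weight $1$. Then $\Delta=0$ and
  $C=(m,m_1,\dots,m_r)$, so the weighting passes.

  Conversely, take a passing weighting. By~(\ref{eq:round}), each
  $z_{ij}$ is within $1/8$ of $0$ or $1$. Let $m_j$ be the number of
  $i$ for which $z_{ij}$ is close to $1$. Then $m_0=m$, by
  Lemma~\ref{lem:guard} and since $\alpha_i=0$ for $i>m$. We have
  \begin{align*}
    |q(z)|&=z^2(3-2z)\le4z^2(1-z)^2 &&\text{for }0\le z<1/8,\\
    |q(z)-1|&=(1-z)^2(1+2z)\le4z^2(1-z)^2 &&\text{for }|z-1|<1/8 .
  \end{align*}
  Summing over $i$ gives $|C_j-m_j|\le4\Delta<1$ for all $j$. Hence
  \[ |p(m_0,\dots,m_r)|\le|p(C)|+4\Delta\,\Lambda(C)<1 . \]
  The left side is an integer, so it is zero. This proves the claim.

  Apply Theorem~\ref{thm:transfer} to this test to get $\obs$ and
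  $\tau$. Let $D$ consist of the code words of
  $\sy{c}_1,\dots,\sy{c}_r$ chosen in its proof. Given $m$, let
  $G=G_{M_{m,0}}$ and mark $(v_m,\epsilon,\out)$. By construction,
  $G[n]=G_{M_{m,n}}$ for all $n$. So a decision procedure would
  contradict (F3). \qed
\end{proof}

For each single $n$ the question is decidable. It follows that the
shortest corridor that exceeds the threshold, if there is one, has a
length that no computable function of $G$ bounds. Thus a constant
amount of data can favour uncomputably many hidden states.

\section{Conclusion}
\label{sec:conclusion}

Without $\epsilon$-transitions, a fixed observation is best explained
by a part of the model of bounded size. With them, it can impose an
arbitrarily large system of constraints on the parameters. Deciding
whether a fixpoint of the algorithm of \cite{bksw} can be improved is
then $\ER$-hard, and leaving open the length of one corridor makes the
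threshold problem undecidable. With $\epsilon$-loops, an observation
of two symbols already rules out approximation within any factor below
$4$, unless $\mathrm{P}=\mathrm{NP}$.

The words in Theorems~\ref{thm:main} and~\ref{thm:undecidable} are
effectively given but very long. These theorems also concern exact
comparison with a strict threshold, which may be exceeded by a tiny
amount. We do not know how short a word can be for $\ER$-hardness, nor
whether loop-free structures admit a polynomial-time approximation
scheme for every fixed observation.

\end{document}
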